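\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Hotelling-Downs with Facility Synergy:\\ A Short Proof that the Pure Price of Anarchy is at Most 2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Hotelling-Downs game with facility synergy, in which clients are spread uniformly over an interval and each one minimizes the distance to a location divided by the number of facilities there. Anshelevich, Lin, and Prisament proved that the Price of Anarchy of this game, for pure Nash equilibria, is at most $\frac{225}{64}\approx 3.516$. We derive their theorem from a single inequality: in an equilibrium with $k\geq 2$ facilities on $[0,1]$, two clients at distance $1/k$ have combined cost at most $1/k$. Integrating this inequality gives a bound of $\frac83$, and one more paragraph lowers the bound to $2$ for every $k$. The proof is self-contained and does not analyze which clients use which facility.
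\end{abstract}

\section{Introduction}
In the model of Hotelling \cite{Hotelling} and Downs \cite{Downs}, $k$ facilities choose positions on an interval and compete for clients, each of whom visits the nearest one. Anshelevich, Lin, and Prisament \cite{ALP} recently added \emph{facility synergy} to this model, to capture the attraction of a mall or a street of restaurants. In their game, a client at $x$ pays $|x-x_i|/n_i$ to visit a location $x_i$ shared by $n_i$ facilities. Their main theorem \cite[Theorem 5.1]{ALP} states that, with uniformly distributed clients, the total client cost of any pure Nash equilibrium is at most $\frac{225}{64}$ times that of an optimal placement.

The apparent difficulty is that a large group of facilities can draw clients from the far side of a small one, so the clients of a location need not form an interval. The proof in \cite{ALP} studies these detached pieces, called \emph{bubbles}, through a chain of twelve lemmas. It assigns bubbles injectively to locations, shows that each has at most a quarter of the client mass of its assigned location, and then maximizes a quadratic function of the utilities. In this paper we show that all of these steps can be avoided.

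\subsection{Our Contributions}
We work only with the cost $c(x)$ paid by the client at $x\in[0,1]$. Our key observation (Lemma~\ref{lem:pair}) is that every pure Nash equilibrium with $k\geq2$ facilities satisfies
\[
c(x)+c\left(x+\frac1k\right)\leq\frac1k \qquad\text{for all } 0\leq x\leq 1-\frac1k .
\]
If it did not, then a facility standing alone at a suitable point between these two clients would win both of them and everyone in between. It would earn more than $1/k$, whereas some facility currently earns at most $1/k$.

Integrating this inequality bounds the Price of Anarchy by $\frac83<\frac{225}{64}$. \emph{The entire proof of the main theorem of \cite{ALP} thus consists of Lemma~\ref{lem:opt}, Lemma~\ref{lem:pair}, and Theorem~\ref{thm:main}}, and it invokes no earlier results about the game. With slightly more care for odd $k$, \emph{we obtain a bound of $2$ for every $k$} (Theorem~\ref{thm:two}). No smaller constant holds for all $k\geq1$, but our matching example is the degenerate game with one facility. We do not claim that the bound is tight for $k\geq2$.

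\subsection{Related Work}
The closest work is \cite{ALP}, which contains the only previous proof of a Price of Anarchy bound for this model that we know of. The model, the optimal cost $\frac1{4k}$, and the existence of an optimal equilibrium are all due to that paper; we give short proofs of the last two facts in Section~\ref{sec:opt}. It also constructs an equilibrium with $k=4$ whose cost is $\frac{65}{64}$ times the optimum.

For the model without synergy, Eaton and Lipsey \cite{EL} showed that in equilibrium no firm's whole market is smaller than another firm's market on one side, and that the outermost firms are paired. Both ideas appear here. Lemma~\ref{lem:pair} plays the role of the first condition: it also tests the equilibrium by relocating the poorest facility, but it yields a constraint on client costs instead of market sizes. The argument for the second condition is reused in Theorem~\ref{thm:two}. Fournier and Scarsini \cite{FS} studied the Price of Anarchy \cite{KP} of the model without synergy. They obtained the bound $2$ on an interval and, using majorization, the same bound asymptotically on any network. Theorem~\ref{thm:two} shows that their guarantee for the interval survives the addition of synergy.

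\section{The Model and Facility Synergy}\label{sec:model}
\paragraph{Facilities and Clients} We follow the notation of \cite{ALP}. Clients are distributed uniformly on $X=[0,1]$, and $|A|$ denotes the Lebesgue measure of a set $A\subseteq X$. Each of $k\geq 1$ facilities picks a point of $X$; the outcome is called a \emph{solution}. The $n_i\geq1$ facilities at an occupied point $x_i$ form a \emph{stack}, so $\sum_i n_i=k$. The client at $x$ uses a stack attaining the minimum in
\[
c(x)=\min_i\frac{|x-x_i|}{n_i}.
\]
Only finitely many clients face a tie, so tie-breaking is irrelevant. Since $c$ is a minimum of $1$-Lipschitz functions, it is itself $1$-Lipschitz:
\begin{equation}\label{eq:lip}
|c(x)-c(x')|\leq|x-x'|\qquad\text{for all }x,x'\in X.
\end{equation}

If the clients using stack $i$ have measure $u_i$, then each facility in it has \emph{utility} $u_i/n_i$. The $k$ utilities add up to $1$. A solution is a \emph{Nash equilibrium} if no facility can strictly raise its utility by moving to another point of $X$ while the others stay in place. All equilibria in this paper are pure.

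\paragraph{Solution Cost and Price of Anarchy} The \emph{cost} of a solution is $\int_0^1c(x)\,dx$. For a given $k$, the \emph{Price of Anarchy} is the supremum of the costs of Nash equilibria, divided by the least cost of any solution. The \emph{Price of Stability} is defined in the same way, with the infimum in place of the supremum.

\section{Properties of the optimal solution}\label{sec:opt}
We first bound the optimum from below, by noting that only a few clients can have a small cost.

\begin{lemma}[{\cite[Lemma 3.1]{ALP}}]\label{lem:opt}
Every solution has cost at least $\frac1{4k}$.
\end{lemma}
\begin{proof}
A client with $c(x)\leq t$ lies within distance $n_it$ of some $x_i$. Such clients therefore have measure at most $\sum_i2n_it=2kt$, and so
\[
\int_0^1c(x)\,dx=\int_0^\infty\bigl|\{x\in X:c(x)>t\}\bigr|\,dt\geq\int_0^{1/(2k)}(1-2kt)\,dt=\frac1{4k}.\qedhere
\]
\end{proof}

The next fact is not used in our upper bounds. We include it to confirm that equilibria exist and that Lemma~\ref{lem:opt} is exact.

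\begin{proposition}[{\cite[Proposition 3.2]{ALP}}]\label{prop:pos}
A single stack of $k$ facilities at $\frac12$ has cost $\frac1{4k}$ and is a Nash equilibrium. Hence the Price of Stability is $1$.
\end{proposition}
\begin{proof}
The cost is $\frac1k\int_0^1|x-\frac12|\,dx=\frac1{4k}$, and each facility has utility $1/k$. For $k=1$ no move changes the utility. Let $k\geq2$ and suppose that a facility moves to $y$, where by symmetry $y<\frac12$. Each of its clients $x$ satisfies $(k-1)|x-y|\leq|x-\frac12|$, which forces $x<\frac12$. For any two of its clients $p\leq q$, the triangle inequality now gives
\[
(k-1)(q-p)\leq\left(\tfrac12-p\right)+\left(\tfrac12-q\right)\leq1-(q-p).
\]
Thus $q-p\leq1/k$, and the move earns at most $1/k$.
\end{proof}

\section{Properties of Nash equilibria}\label{sec:NE}
The following lemma is the only property of equilibria needed to recover the theorem of \cite{ALP}.

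\begin{lemma}[The Two-Client Lemma]\label{lem:pair}
In a Nash equilibrium with $k\geq2$ facilities, any two clients $p,q\in X$ with $q-p=\frac1k$ satisfy $c(p)+c(q)\leq\frac1k$.
\end{lemma}
\begin{proof}
Suppose instead that $c(p)+c(q)=q-p+2\varepsilon$ for some $\varepsilon>0$, and define
\[
y=p+c(p)-\varepsilon=q-c(q)+\varepsilon .
\]
Averaging the two expressions gives $y=\frac{p+q}2+\frac{c(p)-c(q)}2$, so $y\in[p,q]$ by \eqref{eq:lip}. Again by \eqref{eq:lip}, every $x\in[p,q]$ satisfies
\begin{align*}
c(x)&\geq c(p)-(x-p)=y-x+\varepsilon,\\
c(x)&\geq c(q)-(q-x)=x-y+\varepsilon.
\end{align*}
Hence the set
\[
W=\{x\in X:|x-y|<c(x)\}
\]
contains $[p,q]$. In particular $c(y)>0$, so there is no stack at $y$. Moreover, $W$ is open in $X$, and $[p,q]\neq X$ because $k\geq2$. Thus $W$ extends past at least one end of $[p,q]$, and $|W|>1/k$.

Since the utilities add up to $1$, some facility has utility at most $1/k$. Move it to $y$, where it stands alone and costs client $x$ exactly $|x-y|$. Its old stack shrinks or disappears and the other stacks are unchanged, so every other location still costs client $x$ at least the original amount $c(x)$. The facility therefore wins all of $W$ and earns more than $1/k$, contradicting the equilibrium condition.
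\end{proof}

\section{Price of Anarchy}\label{sec:poa}
\subsection*{Bounding the Price of Anarchy}
The main theorem of \cite{ALP} now follows by integration, with a smaller constant.

\begin{theorem}\label{thm:main}
For every $k\geq1$, the Price of Anarchy is at most $\frac83$, and in particular less than $\frac{225}{64}$. If $k=1$ or $k$ is even, it is at most $2$.
\end{theorem}
\begin{proof}
Consider a Nash equilibrium with $k\geq2$. By Lemma~\ref{lem:pair}, every interval $[a,a+\frac2k]\subseteq X$ satisfies
\[
\int_a^{a+2/k}c(x)\,dx=\int_a^{a+1/k}\left[c(x)+c\left(x+\frac1k\right)\right]dx\leq\frac1{k^2}.
\]
We can cover $X$ by $\lceil k/2\rceil$ such intervals, so the equilibrium has cost at most $\lceil k/2\rceil/k^2$. By Lemma~\ref{lem:opt}, its ratio to the optimum is at most $4\lceil k/2\rceil/k$. This equals $2$ for even $k$, and $2+\frac2k\leq\frac83$ for odd $k\geq3$.

For $k=1$, every solution has cost $\frac12\left(x_1^2+(1-x_1)^2\right)\leq\frac12$, while the optimum is at least $\frac14$.
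\end{proof}

\subsection*{Sharpening the Bound for Odd $k$}
For odd $k$, the cover above counts some clients twice. We can avoid this by leaving unpaired some clients whose costs are already small.

\begin{theorem}\label{thm:two}
For every $k\geq1$, the Price of Anarchy is at most $2$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, it suffices to consider a Nash equilibrium with $k\geq3$ odd. Some stack $i$ has $n_i\geq2$. Indeed, if all facilities stood alone, at $x_1<\dots<x_k$, then the leftmost one could move to any $y\in(x_1,x_2)$ and raise its utility from $\frac{x_1+x_2}2$ to $\frac{y+x_2}2$.

Fix $t\in[0,\frac1k]$ and consider the clients $z_j=t+\frac jk$ for $j=0,\dots,k-1$. Every point of $X$ is within distance $\frac1k$ of one of $z_0,z_2,\dots,z_{k-1}$. So there is an even $m$ with $|z_m-x_i|\leq\frac1k$, and then $c(z_m)\leq\frac1{2k}$. An even number of these clients lie on each side of $z_m$, so the clients other than $z_m$ split into $\frac{k-1}2$ pairs of the form $\{z_j,z_{j+1}\}$. Lemma~\ref{lem:pair} gives
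\[
\sum_{j=0}^{k-1}c\left(t+\frac jk\right)\leq\frac1{2k}+\frac{k-1}2\cdot\frac1k=\frac12 .
\]
Integrating over $t\in[0,\frac1k]$ yields $\int_0^1c(x)\,dx\leq\frac1{2k}$, which is twice the lower bound in Lemma~\ref{lem:opt}.
\end{proof}

\section{Conclusion and Future Directions}
We have shown that one kind of deviation, that of the poorest facility to an empty location, is enough to prove the theorem of \cite{ALP}. Bubbles play no part, because a client's decision to switch to that facility depends on the cost of the best alternative and not on where that alternative is.

The argument also carries over to two variants mentioned in \cite{ALP}. On a circle of length $1$, the proofs of Lemmas~\ref{lem:opt} and~\ref{lem:pair} apply with $[p,q]$ any arc of length $\frac1k\leq\frac12$. Integrating the two-client inequality around the circle then gives the bound $2$ for all $k\geq2$ at once. On the interval, suppose that the client cost is $|x-x_i|/n_i^\theta$ with $0\leq\theta\leq1$. Lemma~\ref{lem:opt} still holds, since $\sum_in_i^\theta\leq k$. So does Lemma~\ref{lem:pair}, since $c$ is still $1$-Lipschitz, a lone facility still costs its distance, and a shrinking stack never becomes cheaper. Theorem~\ref{thm:main} therefore holds for these costs whenever an equilibrium exists.

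The main remaining question is the worst Price of Anarchy over $k\geq2$ in the original model. By the example in \cite{ALP} and Theorem~\ref{thm:two}, it lies between $\frac{65}{64}$ and $2$. Our upper bounds never let a facility join an existing stack, and such moves are a natural place to look for an improvement.

\appendix
\section{Lower Bound on the Price of Anarchy}
Any improvement of the constant in Theorem~\ref{thm:two} must exclude the game with a single facility.

\begin{proposition}
For $k=1$ the Price of Anarchy equals $2$. Hence its maximum over all $k\geq1$ is exactly $2$.
\end{proposition}
\begin{proof}
A lone facility has utility $1$ wherever it stands, so placing it at $0$ is a Nash equilibrium. This solution has cost $\frac12$, while the optimum is $\frac14$ by Lemma~\ref{lem:opt} and Proposition~\ref{prop:pos}. Theorem~\ref{thm:two} supplies the matching upper bound.
\end{proof}

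\end{document}
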